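# On the Limits of Non-smooth Non-resonance for Digital Exogenous Signals of Positive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable relative degree requirements, the solvability of the quasi-regulator equations of non-smooth output regulation is governed by a non-resonance condition, which every minimum-phase plant satisfies. We determine how far this guarantee can be extended to zeros on the imaginary axis when the generator is digital (it plays one of finitely many waveforms in each clock period) and has positive entropy. Outside a countable union of Beurling–Carleson sets of frequencies, an imaginary zero makes regulation with bounded state impossible for some coupling matrices, even by nonlinear and non-causal control. Conversely, for every such union of positive frequencies we construct a three-level generator of positive entropy that is non-resonant at all of them, with every multiplicity. For notch plants, we also prove a Bode-type integral inequality between the state bound and the tracking error, and we show that it is sharp up to constants.

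## 1. Introduction

In linear output regulation, the regulator equations are solvable for all coupling matrices exactly when the zeros of the plant avoid the eigenvalues of the exosystem, see Francis (1977). Only finitely many zero locations are therefore forbidden. Niu et al. (2025) extended the theory to non-smooth, non-periodic signals, and Niu et al. (2026) characterized the solvability of the resulting *quasi-regulator equations* by a non-smooth non-resonance condition. They proved that minimum-phase plants satisfy this condition. They also noted that the equations are sufficient, but not necessary, for regulation. One may thus hope to admit many more zeros, either by analysing the condition or by dispensing with the equations.

This paper examines that possibility for signals assembled from finitely many waveforms, such as clocked square waves and digital pulse width modulation. For these signals only the imaginary zeros matter, and the question is one of bounded exponential sums. Lesigne and Petersen (1990) used the spectral theorem to show that no $\pm1$ sequence has bounded sums at every frequency. Rigidity results on *arcs* of frequencies are due to Duffin and Schaeffer (1945), Breuer and Simon (2011), and Borichev et al. (2017), among others. In the opposite direction, there are codes with spectral nulls at finitely many rational frequencies (Marcus and Siegel, 1987). Fregoli (2019) asked how large a set of bounded sums can be, and gave a binary example for which it has full Hausdorff dimension.

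We answer this question for digital generators of positive entropy. A set of positive frequencies can be non-resonant for such a generator *if and only if it is a countable union of Beurling–Carleson sets* (Theorems 1 and 2). The obstruction applies to every controller that keeps the state bounded, so it is not an artefact of the quasi-regulator equations. Theorem 3 is a quantitative version for notch plants. It shows, for instance, that with three levels and $N$ notch frequencies in a fixed band, the best state bound has worst-case order $\sqrt N$.

The lower bound combines the spectral viewpoint of Lesigne and Petersen with Krein's prediction theorem. Beurling–Carleson sets first arose as boundary zero sets of smooth analytic functions (Beurling, 1940; Carleson, 1952; Taylor and Williams, 1970). Filtering noise through such a function removes one Beurling–Carleson set of frequencies, but the output is in general not digital, and a dense union cannot be removed in this way. We use instead a multiscale selection of codewords. Taking differences of words in one pigeonhole goes back to Bloch and Pólya (1932), and Lemma 4 uses the entropy method of Beck (1981) and Spencer (1985).

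Section 2 formulates the problem. Section 3 proves the lower bound, Section 4 gives the matching constructions, and Section 5 concludes.

**Notation.** The symbol $|\cdot|$ denotes modulus, Lebesgue measure, or the cardinality of a finite set. Logarithms are natural, $\log^+=\max(\log,0)$, and $\mathrm e$ is Euler's number. For a word $d=(d_0,\dots,d_{L-1})$, we write $\hat d(\zeta)=\sum_k d_k\mathrm e^{-ik\zeta}$, $\zeta\in\mathbb C$. A *dyadic block* is an interval $I=[k2^j,(k+1)2^j)$ with integers $j,k\ge0$. The subword of $d$ on $I$, re-indexed from zero, is $d_I$.

## 2. Preliminaries and Digital Generators

Consider the single-input single-output system and explicit generator

$$
\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega,\qquad \omega(t)=\Lambda(t)\omega_0, \tag{1}
$$

with $t\ge0$, $x(t)\in\mathbb R^n$, $\Lambda(t)\in\mathbb R^{\nu\times\nu}$, and a non-zero transfer function from $u$ to $e$. The *zeros* of the plant are the points $s$ at which $\left[\begin{smallmatrix}A-sI&B\\C&D\end{smallmatrix}\right]$ is singular. The quasi-regulator equations ask for bounded piecewise continuous $\Pi$ and $\Delta$ such that $\Psi=\Pi\Lambda$ is locally absolutely continuous and

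$$
\dot\Psi=A\Psi+(B\Delta+P)\Lambda,\qquad 0=C\Pi+D\Delta+Q. \tag{2}
$$

Let $A_z$ be a real matrix whose eigenvalues are the zeros. Following Niu et al. (2026), the plant and the generator are *non-resonant* if, for some $\Omega(0)$, the function

$$
\Omega(t)=\Big(\big(\Lambda(0)\Lambda(t)^{-1}\big)^\top\otimes \mathrm e^{A_zt}\Big)\Omega(0)+\int_0^t\big(\Lambda(\tau)\Lambda(t)^{-1}\big)^\top\otimes \mathrm e^{A_z(t-\tau)}d\tau
$$

is bounded.

**Definition 1.** A scalar or matrix signal $r$ is *digital* if
$$r(k+\tau)=W_{a_k}(\tau),\qquad k=0,1,\dots,\quad \tau\in[0,1),$$
where the *dictionary* $\{W_\alpha\}$ is a finite family of bounded piecewise continuous functions, no two equal almost everywhere. Its *entropy* is $h(r)=\lim_{L\to\infty}L^{-1}\log N_L$, where $N_L$ is the number of distinct words of length $L$ in $(a_k)$. A *three-level signal* is a scalar digital signal whose dictionary consists of the constants $1,2,3$.

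**Assumption 1.** The generator $\Lambda$ is digital, $\Lambda^{-1}$ exists and is bounded, and $h(\Lambda)>0$.

Such generators satisfy the standing assumption of Niu et al. (2026). Multiplying $\Omega$ on the left by $\Lambda^\top\otimes I$ shows that, under Assumption 1, non-resonance holds if and only if

$$
\dot Y=A_zY+r(t)I \tag{3}
$$

has a bounded solution for every entry $r$ of $\Lambda$. For a Jordan block off the imaginary axis, integrating forward from $0$ or backward from $+\infty$ provides one. Hence only imaginary zeros can resonate.

For a non-empty bounded set $E\subset\mathbb R$, $M\ge1$ and $\varepsilon\ge0$, define

$$
\Phi_E(M,\varepsilon)=\int_{\mathbb R}\log^+\frac{1}{M^2\operatorname{dist}(\lambda,E)+M\varepsilon}\,d\lambda. \tag{4}
$$

We also set $E^{[j]}=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,E)<2^{-j}\}$ and $\ell_j(E)=|E^{[j]}\cap\mathbb R|$.

**Definition 2.** A bounded set $E\subset\mathbb R$ is a *Beurling–Carleson set* if it is empty or $\Phi_E(1,0)<\infty$.

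For non-empty $E$, this is equivalent to $\Phi_E(M,0)<\infty$ for some $M$, and also to $\sum_{j\ge0}\ell_j(E)<\infty$. In classical terms, $\overline E$ has measure zero and its bounded complementary intervals satisfy $\sum|I|\log(1/|I|)<\infty$. The class is closed under subsets and finite unions.

**Problem 1.** Determine the sets $E\subset(0,\infty)$ for which one generator satisfying Assumption 1 is non-resonant with all plants whose imaginary zeros lie in $\pm iE$.

To obtain a quantitative version, we use the stable notch plants

$$
\dot x_1=-x_1-\xi x_2+u,\qquad \dot x_2=\xi x_1,\qquad e=u-x_1-r,\qquad \xi>0, \tag{5}
$$

whose transfer function is $(s^2+\xi^2)/(s^2+s+\xi^2)$. A scalar signal $r$ is *$(M,\varepsilon)$-trackable at $\xi$* if some locally integrable input gives
$$\limsup_{t\to\infty}\|x(t)\|\le M,\qquad \limsup_{t\to\infty}|e(t)|\le\varepsilon.$$
The input may depend on $\xi$ and on the whole future of $r$. The initial state is immaterial, because the plant is stable.

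We use the variational principle in the following form: a non-empty subshift over a finite alphabet carries an ergodic invariant probability measure whose entropy rate equals the exponential growth rate of its number of words (Walters, 1982, Chapter 8).

## 3. Limits to the Solvability of the Quasi-Regulator Equations

We first show that positive entropy keeps the power spectrum from being too small. Fix a scalar dictionary. Let $b=(b_k)_{k\in\mathbb Z}$ be a stationary sequence of symbols, $r_b$ the corresponding signal on $\mathbb R$, and $U$ an independent uniform variable on $[0,1)$. Then $y(t)=r_b(t+U)$ is stationary and, for $0<s<1$,

$$
\mathbb E|y(s)-y(0)|^2\le\max_\alpha\int_0^{1-s}|W_\alpha(\tau+s)-W_\alpha(\tau)|^2d\tau+4s\max_\alpha\|W_\alpha\|_\infty^2. \tag{6}
$$

The right-hand side tends to zero with $s$. Hence $\mathbb E[y(t)y(0)]=\int \mathrm e^{i\lambda t}d\rho(\lambda)$ for a finite positive measure $\rho$. Let $w$ be the density of its absolutely continuous part.

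Krein's prediction theorem states the following (Doob, 1953, Chapter XII; Dym and McKean, 1976). Suppose that the best linear prediction of $y(1)$ from $\{y(t):t\le0\}$ has non-zero mean-square error. Then $\int|\log w|/(1+\lambda^2)\,d\lambda<\infty$, and the error equals $\int_0^1|g|^2$. Here $g\in L^2(\mathbb R)$ vanishes on $(-\infty,0)$, and its Laplace transform $G$ is the outer function with $|G(i\lambda)|^2=2\pi w(\lambda)$, so that

$$
\log|G(s)|=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}s}{|s-i\lambda|^2}\log\big(2\pi w(\lambda)\big)d\lambda,\qquad \operatorname{Re}s>0. \tag{7}
$$

**Lemma 1.** Let $h_0>0$ and let $\mathcal J$ be a compact interval. If $b$ has entropy rate at least $h_0$, then $\int_{\mathcal J}\log^+(1/w)\,d\lambda$ is bounded by a constant depending only on the dictionary, $h_0$ and $\mathcal J$.

**Proof.** Let $\mathbf p$ be the conditional distribution of $b_1$ given $(b_k)_{k\le0}$. The entropy rate is $\mathbb E H(\mathbf p)$, where $H$ is the Shannon entropy. Since $y(1)=W_{b_1}(U)$, the mean conditional variance of $y(1)$ given $U$ and $(b_k)_{k\le0}$ is $\mathbb EV(\mathbf p)$, where
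$$V(\mathbf p)=\tfrac12\sum_{\alpha,\beta}\mathbf p_\alpha\mathbf p_\beta\|W_\alpha-W_\beta\|_{L^2}^2.$$
Both $H$ and $V$ are continuous on the simplex and vanish exactly at its vertices. Thus $H\le h_0/2+KV$ for some $K>0$, which gives $\mathbb EV(\mathbf p)\ge h_0/(2K)$. The past $\{y(t):t\le0\}$ is a function of the conditioning variables. Therefore the linear prediction error is at least as large, and

$$
\int_0^1|g|^2\ge \frac{h_0}{2K}. \tag{8}
$$

Assume, by contradiction, that $\int_{\mathcal J}\log^+(1/w_m)\to\infty$ along a sequence of such processes. The quantities $\|g_m\|_2^2=\int w_m$ are bounded by $\max_\alpha\|W_\alpha\|_\infty^2$, so $\int\log^+(2\pi w_m)$ is bounded too. By (7), $G_m(s)\to0$ whenever $\operatorname{Re}s>0$. Decaying exponentials span a dense subspace of $L^2(0,\infty)$, so $g_m\to0$ weakly.

On the other hand,
$$\|g_m(\cdot+s)-g_m\|_2^2=\int|\mathrm e^{i\lambda s}-1|^2w_m\,d\lambda$$
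is bounded by the right-hand side of (6). By the Kolmogorov–Riesz criterion, the restrictions of the $g_m$ are precompact in $L^2(0,1)$. They therefore tend to zero in norm, contradicting (8). ∎

Regulation, in contrast, makes the spectrum small near each imaginary zero. The property that we need is

$$
\limsup_{s\to\infty}\Big|\int_s^{s+T}\mathrm e^{-i\xi t}r(t)\,dt\Big|\le2M+\varepsilon T\qquad\text{for every }T>0. \tag{9}
$$

It holds whenever there are $v$ and $f$ with

$$
\dot v=i\xi v+r+f,\qquad \limsup_{t\to\infty}|v(t)|\le M,\qquad \limsup_{t\to\infty}|f(t)|\le\varepsilon, \tag{10}
$$

as one sees by integrating the derivative of $\mathrm e^{-i\xi t}v$.

**Proposition 1.** Let $r$ be a scalar digital signal with $h(r)\ge h_0>0$. Let $E$ be a non-empty subset of a compact interval $\mathcal J$, and let $M\ge1$, $\varepsilon\ge0$. If (9) holds for every $\xi\in E$, then $\Phi_E(M,\varepsilon)\le C_1$, where $C_1$ depends only on the dictionary, $h_0$ and $\mathcal J$.

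**Proof.** The case $\varepsilon=0$ follows from the case $\varepsilon>0$ by monotone convergence. If $M\varepsilon\ge1$, then $\Phi_E(M,\varepsilon)=0$. We may thus assume that $\delta:=\varepsilon/M\in(0,1)$.

Take a measure of maximal entropy on the orbit closure of $(a_k)$, and extend it to a two-sided stationary sequence $b$. Its entropy rate is $h(r)$. A word that occurs finitely often in $(a_k)$ occurs a bounded number of times in each point of the orbit closure, so it has probability zero by stationarity. Almost surely, then, every word of $b$ occurs arbitrarily late in $(a_k)$. Consequently, (9) gives
$$\Big|\int_0^T\mathrm e^{-i\xi t}y(t)\,dt\Big|\le2M+\varepsilon T,\qquad \xi\in E,\ T>0.$$
Let $\varrho\ge\delta$ and $T=1/\varrho$. Taking second moments, and using $\cos\ge1/2$ on $[-1,1]$, we obtain

$$
9M^2\ge\int\Big|\int_0^T\mathrm e^{i(\lambda-\xi)t}dt\Big|^2d\rho(\lambda)\ge\frac{\rho([\xi-\varrho,\xi+\varrho])}{4\varrho^2}. \tag{11}
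$$

Let $\mathcal J'$ be $\mathcal J$ enlarged by one on each side. The integrand in (4) vanishes outside $\mathcal J'$. Choose a maximal $\delta$-separated subset $F$ of $E$. It cuts $\mathcal J'$ into finitely many intervals $I$, each of length at least $\delta$ and with an endpoint in $E$. By (11), $\int_Iw\le36M^2|I|^2$. Jensen's inequality gives $\int_I\log w\le|I|\log(36M^2|I|)$, and hence
$$|I|\log^+\frac1{M^2|I|}\le\int_I\log^+\frac1w\,d\lambda+|I|\log36.$$
For $\lambda\in I$, maximality of $F$ gives
$$\operatorname{dist}(\lambda,E)+\delta\ge\operatorname{dist}(\lambda,F)\ge\operatorname{dist}(\lambda,\partial I).$$
Moreover, $\int_I\log\big(|I|/\operatorname{dist}(\lambda,\partial I)\big)d\lambda=|I|\log(2\mathrm e)$. Summing over $I$ yields
$$\Phi_E(M,\varepsilon)\le\int_{\mathcal J'}\log^+\frac1w\,d\lambda+|\mathcal J'|\log(72\mathrm e),$$
and Lemma 1 completes the proof. ∎

We can now state the obstruction. Note that the exceptional set does not depend on the plant.

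**Theorem 1.** Suppose Assumption 1 holds. There is a countable union $\mathcal Z\subset\mathbb R$ of Beurling–Carleson sets, depending only on $\Lambda$, such that the following hold for every plant with a zero $i\xi$, $\xi\in\mathbb R\setminus\mathcal Z$.

(i) The plant and the generator are not non-resonant.

(ii) For some $P$, $Q$ and $\omega_0$, no initial state and locally integrable input give a bounded state and $e(t)\to0$. In particular, (2) is not solvable for these $P$ and $Q$.

**Proof.** Each entry of $\Lambda$ is a scalar digital signal, once waveforms equal almost everywhere are identified. The word count of $\Lambda$ is at most the product of the word counts of its entries. Thus some entry $r=\Lambda_{jk}$ has positive entropy. For each integer $M\ge1$, let $E_M$ be the set of $\xi\in[-M,M]$ that satisfy (9) with $\varepsilon=0$. By Proposition 1, $E_M$ is a Beurling–Carleson set. Put $\mathcal Z=\bigcup_ME_M$.

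Suppose that $Y$ is a bounded solution of (3), and let $p^*A_z=i\xi p^*$ with $\|p\|=1$. Then $v=p^*Yp$ is bounded and satisfies (10) with $f=0$, so $\xi\in\mathcal Z$. This proves (i).

For (ii), choose $[p^*,q]\ne0$ such that $p^*(A-i\xi I)+qC=0$ and $p^*B+qD=0$. For every input,
$$\frac d{dt}(p^*x)=i\xi\,p^*x+(p^*P+qQ)\omega-qe.$$
Let $\omega_0$ be the $k$-th coordinate vector. Let all columns of $\left[\begin{smallmatrix}P\\Q\end{smallmatrix}\right]$ vanish except the $j$-th, which we choose real and such that its product $\kappa$ with $[p^*,q]$ is non-zero. Then $(p^*P+qQ)\omega=\kappa r$. If $x$ is bounded and $e\to0$, then $v=p^*x/\kappa$ and $f=-qe/\kappa$ satisfy (10) with $\varepsilon=0$ and some $M$. Again $\xi\in\mathcal Z$, a contradiction. Finally, a solution of (2) would provide the bounded trajectory $x=\Pi\omega$, $u=\Delta\omega$, with $e\equiv0$. ∎

## 4. Generators Attaining the Limits

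In this section we show that every countable union of Beurling–Carleson sets of positive frequencies can be made non-resonant. A *code of level $j$* is a non-empty set $\mathcal B\subset\{-1,1\}^{2^j}$. Its *rate* is $2^{-j}\log|\mathcal B|$, and its *$E$-diameter* is
$$\max_{\sigma,\sigma'\in\mathcal B}\ \sup_{\zeta\in E^{[j]}}|\hat\sigma(\zeta)-\hat\sigma'(\zeta)|.$$
The set of concatenations $\mathcal B\times\mathcal B$ is a code of level $j+1$ with the same rate. We measure the diameter on a *complex* neighbourhood of $E$ because it can then be contracted at a cost proportional to $\ell_j(E)$, with no logarithmic loss.

**Lemma 2.** For each $\theta\in(0,1)$ there is $K_\theta$ with the following property. Let $E\subset\mathbb R$ be non-empty and bounded, and let $\mathcal B$ be a code of level $j$ with $E$-diameter at most $\beta>0$. Every code $\mathcal B'\subset\mathcal B\times\mathcal B$ has a subcode of $E$-diameter at most $\theta\beta$ whose rate is smaller than that of $\mathcal B'$ by at most $K_\theta\ell_j(E)$.

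**Proof.** Put $\varrho=2^{-j}$, and let $F$ be a maximal $\varrho/4$-separated subset of $E$. The open intervals of radius $\varrho/8$ about its points are disjoint and lie in $E^{[j]}$, so $|F|\le2^{j+2}\ell_j(E)$. The discs of radius $3\varrho/4$ about these points cover $E^{[j+1]}$, while the open discs of radius $\varrho$ lie in $E^{[j]}$.

Fix $\sigma^0\in\mathcal B'$. If $\sigma\in\mathcal B'$ has halves $\sigma'$ and $\sigma''$, then $\hat\sigma=\hat\sigma'+\mathrm e^{-i2^j\zeta}\hat\sigma''$. Hence $|\hat\sigma-\hat\sigma^0|\le(1+\mathrm e)\beta\le4\beta$ on $E^{[j]}$.

By Montel's theorem, the analytic functions bounded by one on the unit disc can be partitioned into finitely many classes, say $n_\theta$, each of diameter at most $\theta/4$ in the supremum norm on $|z|\le3/4$. Label each $\sigma\in\mathcal B'$ by the classes of the functions
$$z\mapsto\frac{(\hat\sigma-\hat\sigma^0)(\xi+\varrho z)}{4\beta},\qquad \xi\in F.$$
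At least $|\mathcal B'|\,n_\theta^{-|F|}$ words share a label, and they form a code of $E$-diameter at most $\theta\beta$. The claim follows with $K_\theta=2\log n_\theta$. ∎

The next lemma turns a sequence of codes into a single signal. Given codes $\mathcal B_j$ of level $j$, define
$$\mathcal D_j=\{(\sigma-\sigma')/2:\sigma,\sigma'\in\mathcal B_j\}\subset\{-1,0,1\}^{2^j}.$$

**Lemma 3.** Suppose that $\mathcal B_j$ has rate at least $h_0$ for all $j\ge j_0$. There is a sequence $(c_k)_{k\ge0}$, every finite subword of which is a subword of a member of $\bigcup_{j\ge j_0}\mathcal D_j$, such that the three-level signal

$$
\Lambda(t)=2+c_{\lfloor t\rfloor} \tag{12}
$$

has entropy at least $h_0$.

**Proof.** Let $X$ be the subshift of two-sided sequences with the stated subword property, and let $N_L(X)$ count its words of length $L$. By compactness, for each $L$ there is $m$ such that every subword of length $L$ lying at distance at least $m$ from both ends of a member of $\bigcup_j\mathcal D_j$ occurs in $X$. In particular, $X$ is non-empty, and
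$$\mathrm e^{2^jh_0}\le|\mathcal B_j|\le|\mathcal D_j|\le3^{2m+L}N_L(X)^{2^j/L}.$$
Letting $j\to\infty$ gives $N_L(X)\ge \mathrm e^{Lh_0}$. Hence $X$ carries an ergodic measure of entropy rate at least $h_0$. Such a measure gives positive probability to at least $\mathrm e^{Lh_0}$ words of each length $L$. By the ergodic theorem, the right half of almost every sequence contains all these words. Take one such half as $(c_k)$. ∎

Together with Theorem 1, the following result solves Problem 1.

**Theorem 2.** Let $E\subset(0,\infty)$ be a countable union of Beurling–Carleson sets, and let $0<h_0<\log2$. There is a three-level generator with $h(\Lambda)\ge h_0$ that is non-resonant with every plant whose imaginary zeros lie in $\pm iE$, whatever their multiplicities. For every such plant with $D\ne0$, the equations (2) are solvable for all $P$ and $Q$.

**Proof.** We may assume that $E=\bigcup_{l\ge1}E_l$, where the $E_l$ are increasing non-empty Beurling–Carleson sets. Choose integers $0\le j_1<j_2<\cdots$ such that
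$$K_{2^{-l}}\sum_{j\ge j_l}\ell_j(E_l)\le2^{-l}(\log2-h_0).$$
Start from $\mathcal B_0=\{-1,1\}$. To obtain $\mathcal B_{j+1}$ from $\mathcal B_j\times\mathcal B_j$, apply Lemma 2 successively, with the set $E_l$ and $\theta=2^{-l}$, for the finitely many $l$ with $j_l\le j$. All the codes have rate at least $h_0$. For each $l$ there is a constant $R_l$ such that the $E_l$-diameter of $\mathcal B_j$ is at most $R_l2^{-lj}$ for every $j$. Let $\Lambda$ be given by Lemma 3.

Fix $l$ and $\xi\in E_l$, and consider the chain

$$
\dot v_0=i\xi v_0+f,\qquad \dot v_m=i\xi v_m+v_{m-1},\quad 1\le m<l. \tag{13}
$$

We claim that it has a bounded solution for $f=\Lambda$.

First let $f(t)=d_{\lfloor t\rfloor}$, with $d\in\mathcal D_N$ and $0\le t<2^N$. For zero initial conditions, $i^mv_m(t)$ is the $m$-th Taylor coefficient at $\zeta=\xi$ of
$$\int_0^t\mathrm e^{i\zeta(t-\tau)}f(\tau)\,d\tau.$$
Split $[0,\lfloor t\rfloor)$ into dyadic blocks of strictly decreasing lengths. A block $I=[t_I,t_I+2^j)$ satisfies $t-t_I\le2^{j+1}$ and $d_I\in\mathcal D_j$. Its contribution to the integral is
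$$\mathrm e^{i\zeta(t-t_I)}\,\hat d_I(\zeta)\int_0^1\mathrm e^{-i\zeta\tau}d\tau,$$
which is bounded by $\mathrm e^3R_l2^{-lj}$ on the disc $|\zeta-\xi|<2^{-j}$. By Cauchy's estimate, the block contributes at most $\mathrm e^3R_l2^{-(l-m)j}$ to $|v_m(t)|$. The remaining interval $[\lfloor t\rfloor,t]$ contributes at most one. Therefore
$$|v_m(t)|\le1+2\mathrm e^3R_l,$$
independently of $N$, $d$ and $t$.

Every initial segment of $(c_k)$ is a subword of some such $d$. Hence, for $f(t)=c_{\lfloor t\rfloor}$, the chain has a solution with this same bound on every interval $[0,T]$. A limit point of the initial conditions gives a bounded solution on $[0,\infty)$. Since $\xi\ne0$, the constant input $2$ admits a constant solution. Adding the two solutions proves the claim.

Each $\xi\in E$ belongs to $E_l$ for all large $l$. Thus, for a Jordan block $i\xi I+\mathsf N$ of any size, we may take $l$ with $\mathsf N^l=0$, and $Y=\sum_{m<l}\mathsf N^mv_m$ is a bounded solution of $\dot Y=(i\xi I+\mathsf N)Y+\Lambda I$. Conjugation covers $-i\xi$, and the blocks off the imaginary axis were treated in Section 2. Returning to the original coordinates and taking the real part gives a bounded solution of (3).

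If $D\ne0$, apply this to $A_z=A-BD^{-1}C$. Then $\Pi=Y(P-BD^{-1}Q)\Lambda^{-1}$ and $\Delta=-D^{-1}(C\Pi+Q)$ solve (2). ∎

**Remark 1.** Hausdorff dimension does not decide Problem 1. A self-similar Cantor set of dimension less than one is a Beurling–Carleson set, because $\ell_j$ decays geometrically. Theorem 2 therefore covers sets that have dimension one in every interval of $(0,\infty)$ and contain any prescribed countable set. On the other hand, the set $\mathcal Z$ in Theorem 1 is null and meagre. It can never contain all positive Liouville numbers, although they form a set of dimension zero.

We now turn to the size of the state. Starting the contraction at level $j_0$ from the full code costs a factor $2^{j_0}$. The next lemma reduces this to $2^{j_0/2}$, which matches Proposition 1.

**Lemma 4.** For each $\eta>0$ there is $K$ such that, for every $j_0\ge0$, some code $\mathcal B$ of level $j_0$ and rate at least $\log2-\eta$ satisfies

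$$
|\hat\sigma_I(\zeta)-\hat\sigma'_I(\zeta)|\le K2^{(j_0+j)/4} \tag{14}
$$

for all $\sigma,\sigma'\in\mathcal B$, all dyadic blocks $I\subset[0,2^{j_0})$ of length $2^j$, and all $|\operatorname{Im}\zeta|\le2^{-j}$.

**Proof.** Let $Z$ be an integer random variable with $\mathbb E|Z|\le s$, where $0<s\le1$. Gibbs' inequality, applied with the distribution proportional to $(s/2)^{|k|}$, gives
$$H(Z)\le2s+s\log(2/s)\le4\sqrt s.$$

Let $\sigma$ be uniform on $\{-1,1\}^{2^{j_0}}$, and let $K_0\ge2$. For each dyadic block $I$ of length $L=2^j$, take $8L$ equally spaced points $\lambda$ in $[0,2\pi)$. At each of them, round the real and imaginary parts of $\hat\sigma_I(\lambda)/(K_02^{(j_0+j)/4})$ to the nearest integers. Rounding at most doubles the absolute value, and $\mathbb E|\hat\sigma_I(\lambda)|^2=L$. Thus each resulting integer $Z$ satisfies
$$\mathbb E|Z|\le\mathbb EZ^2\le4K_0^{-2}2^{-(j_0-j)/2}.$$
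There are $16\cdot2^{j_0}$ such integers for each $j$. Their joint entropy is therefore at most
$$128\,K_0^{-1}2^{j_0}\sum_{k\ge0}2^{-k/4},$$
which is at most $\eta2^{j_0}$ if $K_0$ is large in terms of $\eta$. Some joint value then has probability at least $\mathrm e^{-\eta2^{j_0}}$. Let $\mathcal B$ be the set of words that produce it.

For $\sigma,\sigma'\in\mathcal B$, the trigonometric polynomial $\phi=\hat\sigma_I-\hat\sigma'_I$ is bounded by $\sqrt2K_02^{(j_0+j)/4}$ on the grid. Every real point is within $\pi/(8L)$ of the grid modulo $2\pi$, and Bernstein's inequality gives $\sup_{\mathbb R}|\phi'|\le L\sup_{\mathbb R}|\phi|$. Hence $\sup_{\mathbb R}|\phi|$ is at most twice the maximum on the grid. Finally, $|\phi(\zeta)|\le \mathrm e^{L|\operatorname{Im}\zeta|}\sup_{\mathbb R}|\phi|$. This proves (14) with $K=2\sqrt2\,\mathrm eK_0$. ∎

**Theorem 3.** Fix $0<h_0<\log2$ and a compact interval $\mathcal J\subset(0,\infty)$. Consider the plants (5), a non-empty set $E\subset\mathcal J$, and numbers $M\ge1$, $\varepsilon\ge0$.

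(i) If a scalar digital signal of entropy at least $h_0$ is $(M,\varepsilon)$-trackable at every $\xi\in E$, then $\Phi_E(M,\varepsilon)\le C_1$.

(ii) If $\Phi_E(M,\varepsilon)\le c_2$, then some three-level signal of entropy at least $h_0$ is $(C_2M,C_2\varepsilon)$-trackable at every $\xi\in E$, by a causal input.

The positive constants $c_2$ and $C_2$ depend only on $h_0$ and $\mathcal J$. The constant $C_1$ depends also on the dictionary.

**Proof.** Along (5), the variable $v=x_1+ix_2$ satisfies $\dot v=i\xi v+r+e$. Hence (i) follows from (10) and Proposition 1.

For (ii), put $\eta=(\log2-h_0)/2$ and $\delta=\varepsilon/M$. Choose $j_0$ with $4M^2\le2^{j_0}<8M^2$. Let $j_*$ be the least integer $j\ge j_0$ with $2^{-j}<\delta$, and set $j_*=\infty$ if $\delta=0$. Take $\mathcal B_{j_0}$ from Lemma 4. For $j_0\le j<j_*$, obtain $\mathcal B_{j+1}$ from $\mathcal B_j\times\mathcal B_j$ by Lemma 2 with $\theta=1/2$. For $j\ge j_*$, put $\mathcal B_{j+1}=\mathcal B_j\times\mathcal B_j$.

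If $j_0\le j<j_*$ and $\lambda\in E^{[j]}\cap\mathbb R$, then
$$M^2(\operatorname{dist}(\lambda,E)+\delta)\le2^{-(j-j_0+1)}.$$
The sets $E^{[j]}$ are nested, so counting those that contain $\lambda$ and integrating gives
$$\sum_{j_0\le j<j_*}\ell_j(E)\le\frac{\Phi_E(M,\varepsilon)}{\log2}.$$
With $c_2=\eta\log2/K_{1/2}$, all the codes therefore have rate at least $h_0$. Let $r$ be the signal (12) given by Lemma 3.

Fix $\xi\in E$ and $d\in\bigcup_{j\ge j_0}\mathcal D_j$. For a dyadic block $I$ of length $2^j$, we have
$$|\hat d_I(\xi)|\le\begin{cases}K2^{(j_0+j)/4},&j\le j_0,\\ K2^{j_0/2}\,2^{j_0-j},&j_0\le j\le j_*.\end{cases}$$
An interval of length $T$ with integer endpoints splits into at most two dyadic blocks of each length below $2^{j_*}$ and, if $j_*<\infty$, at most $\delta T$ blocks of length $2^{j_*}$. Summing these bounds controls the integral of $\mathrm e^{-i\xi t}c_{\lfloor t\rfloor}$ over such an interval. Non-integer endpoints add at most $2$, and the offset in (12) adds at most $4/\xi$. Since $2^{j_0/2}\le3M$, there is $C_3$, depending only on $h_0$ and $\mathcal J$, such that

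$$
\Big|\int_s^{s+T}\mathrm e^{-i\xi t}r(t)\,dt\Big|\le C_3M(1+\delta T),\qquad s,T\ge0. \tag{15}
$$

Put $\gamma=\min(\delta,\xi/2)$ and apply $u=r+(1-2\gamma)x_1$ from $x(0)=0$. Then $e=-2\gamma x_1$. The closed-loop matrix $\left[\begin{smallmatrix}-2\gamma&-\xi\\\xi&0\end{smallmatrix}\right]$ has eigenvalues $z$ and $\bar z$, where $z=-\gamma+i\sqrt{\xi^2-\gamma^2}$ and $|z-i\xi|\le2\gamma$. Its spectral projections are uniformly bounded for $\gamma/\xi\in[0,1/2]$. Thus $\|x(t)\|$ is at most an absolute constant times the modulus of
$$\chi(t)=\int_0^t\mathrm e^{z\tau}r(t-\tau)\,d\tau.$$

If $\delta=0$, then (15) gives $|\chi|\le C_3M$. If $\gamma=\xi/2$, then $|\chi|\le6/\xi$. In the remaining case, $\gamma=\delta>0$. Set $S(T)=\int_0^{\min(T,t)}\mathrm e^{i\xi\tau}r(t-\tau)\,d\tau$. Integration by parts and (15) give
$$|\chi(t)|=\Big|(i\xi-z)\int_0^\infty \mathrm e^{(z-i\xi)T}S(T)\,dT\Big|\le2\delta\int_0^\infty \mathrm e^{-\delta T}C_3M(1+\delta T)\,dT=4C_3M.$$
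In all cases, $\|x\|\le C_2M/2$ for a suitable $C_2$, and then $|e|\le2\delta\|x\|\le C_2\varepsilon$. ∎

Two special cases make the integral (4) explicit.

**Corollary 1.** Fix $h_0$ and $\mathcal J$ as in Theorem 3, with $|\mathcal J|>0$, and consider three-level signals of entropy at least $h_0$. There are $c,C>0$, depending only on $h_0$ and $\mathcal J$, such that the following hold for $M\ge1$.

(i) For any $N\ge2$ frequencies in $\mathcal J$, some signal is $(C\sqrt N,0)$-trackable at all of them. If the frequencies are equally spaced and include the endpoints of $\mathcal J$, then $(M,0)$-trackability at all of them requires $M\ge c\sqrt N$.

(ii) For any interval $E\subset\mathcal J$ of length $\beta>0$, some signal is $(C,C\mathrm e^{-c/\beta})$-trackable throughout $E$. Conversely, $(M,\varepsilon)$-trackability throughout $E$ requires $M\varepsilon\ge \mathrm e^{-C/\beta}$.

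**Proof.** Every set of $N$ points satisfies $\Phi_E(M,0)\le2N/M^2$. The equally spaced set satisfies
$$\Phi_E(M,0)\ge|\mathcal J|\log^+\frac{N-1}{M^2|\mathcal J|}.$$
An interval of length $\beta$ satisfies
$$\beta\log^+\frac1{M\varepsilon}\le\Phi_E(M,\varepsilon)\le\beta\log^+\frac1{M\varepsilon}+\frac2{M^2}.$$
Both claims now follow from Theorem 3. ∎

**Remark 2.** The exponential scale in Corollary 1(ii) is familiar from sigma-delta modulation of a low-frequency band, see Güntürk (2003). Theorem 3 shows that this scale, the square-root law and the Beurling–Carleson condition are all instances of the single integral (4), which applies to arbitrary subsets of $\mathcal J$.

## 5. Conclusion

We have determined how far the minimum-phase guarantee for the quasi-regulator equations can be extended for digital generators of positive entropy. The sets of positive frequencies that can be simultaneously non-resonant are exactly the countable unions of Beurling–Carleson sets. For each generator, imaginary zeros outside one such union rule out regulation with bounded state for some coupling matrices, whatever the controller. For notch plants, one logarithmic integral governs the attainable state bound and tracking error, up to constants.

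The lower bounds hold for every finite dictionary, including two-level ones, whereas the constructions use three levels. We have not determined whether two levels suffice, nor whether the non-resonant frequencies can be made to coincide with a prescribed set rather than to contain it.
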